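# Green's function recovery by seismic interferometry from one frequency and uncalibrated stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Green's function estimates from ambient noise normally require samples across a frequency band, calibrated stations, and well-distributed noise. We show that all three requirements can be removed for scalar waves in a two- or three-dimensional half-space with a free surface and a buried, compactly supported heterogeneity. The noise is an incoherent superposition of plane waves whose unknown directional distribution has a diffuse component, however weak or narrow. The stations fill an arbitrarily small patch of the surface. Their positions are known, but each has an unknown complex gain. We prove that the cross-spectra at a single frequency determine the wave speed and the attenuation, and hence the Green's function at every frequency. They also determine the gains and the noise distribution up to one constant. The conclusion fails only for a homogeneous half-space. For a real-analytic model with $p$ parameters and Gaussian noise, we show that $8p+4$ generically placed stations in a small patch suffice, each sending one bit per time segment. With $L$ independent segments, the error decays as a power of $L$, and as $L^{-1/2}$ for almost every parameter value.

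*Keywords:* Seismic interferometry; Cross-correlation; Self-calibration; One-bit sampling; Inverse scattering

## 1. Introduction

Seismic interferometry estimates the Green's function between two stations by correlating the ambient noise that they record [1,2]. The records are long, and remote stations may be able to transmit very little. Jayne, Wakin and Snieder [3] showed that the cross-correlation can be estimated from $M$ random frequency samples in each of $L$ time segments. Their analysis favors many segments with few samples in each. This raises the question of how little a station can send before the Green's function is lost.

Small messages are only part of the difficulty. The cross-correlation represents the Green's function only under favorable illumination. Its amplitude mixes attenuation with noise directivity and site amplification [4,5], and its phase includes clock errors. Spectral whitening and one-bit normalization, which are standard processing steps [6], discard the amplitude at each station. At one frequency, site amplification, instrument response, clock offset and normalization all act as an unknown complex gain attached to the station.

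The uniqueness theorems for single-frequency correlations that we know of assume that these gains are known. Agaltsov, Hohage and Novikov [7] proved local uniqueness from the imaginary part of the Green's function on a closed surface. Novikov [8] proved global uniqueness from such data on a plane. Müller and Hohage [9] allowed a general nondegenerate exterior source covariance, using measurements on two surfaces. In array processing, unknown gains can be estimated when the covariance of the field is shift invariant [10]. A scatterer destroys that invariance, and a linear phase across the array remains undetermined even without one.

In this paper, we prove a global uniqueness theorem in which the gains, the noise distribution, the wave speed and the attenuation are all unknown. It applies to scalar waves in a half-space with a buried heterogeneity, and it uses one frequency on any open patch of the surface. The heterogeneity need not be weak or smooth, and the noise may arrive from a narrow cone of directions. With known gains, a free surface supplies Cauchy data, and recovery follows the lines of the reduction in [9]. The new step is to show that the data determine the gains.

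Our results complement those of [3], whose estimator needs only two stations and no model of the medium. We need an array and a wave equation. In return, one fixed frequency determines the Green's function at frequencies that were never transmitted.

In Section 2, we state the uniqueness theorem. In Section 3, we give a one-bit estimator and bound its error for finite-dimensional analytic models. Section 4 contains examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Uncalibrated correlations

### 2.1. Methodology and main result

Let $d\in\{2,3\}$ and write $x=(x',x_d)$. We identify the surface $\Sigma=\{x_d=0\}$ with $\mathbb R^{d-1}$. In the half-space $x_d<0$, the wavefield satisfies

$$c^{-2}\partial_t^2u+a\,\partial_tu-\Delta u=0,\qquad \partial u/\partial x_d=0\ \text{ on }\Sigma. \tag{1}$$

A *medium* is a pair of measurable functions $(c,a)$ with the following properties:

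- $c>0$ and $a\ge0$, and $c$, $1/c$ and $a$ are bounded.
- Outside a compact subset of the open half-space, $a=0$ and $c$ equals a constant $c_0$.

The medium is *homogeneous* if $c=c_0$ and $a=0$ almost everywhere, and *heterogeneous* otherwise. The background speed $c_0$ is also unknown.

Fix a frequency $\omega>0$, with time dependence $e^{-i\omega t}$, and set

$$k=\omega/c_0,\qquad q=\omega^2/c^2+i\omega a,\qquad \kappa=(k^2-|\xi|^2)^{1/2}.$$

A plane wave from below with horizontal wavenumber $|\xi|\le k$ produces the field

$$\psi(x,\xi)=e^{i\xi\cdot x'}\cos(\kappa x_d)+s(x,\xi), \tag{2}$$

where $(\Delta+q)\psi=0$, the free-surface condition holds, and $s$ is outgoing.

The noise is a superposition of these fields with uncorrelated amplitudes. Its power is described by a finite positive measure $\mu$ on $\{|\xi|\le k\}$, and its cross-spectrum is

$$C(x,y)=\int\psi(x,\xi)\,\overline{\psi(y,\xi)}\,d\mu(\xi),\qquad x,y\in\Sigma. \tag{3}$$

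We say that $\mu$ has a *diffuse component* if its absolutely continuous part is nonzero. It may also contain arbitrary discrete or singular arrivals.

The stations occupy a nonempty open set $W\subset\Sigma$. A *gain* is any function $g:W\to\mathbb C\setminus\{0\}$, with no regularity assumed. The data are

$$D(x,y)=g(x)\overline{g(y)}\,C(x,y),\qquad x,y\in W,\quad x\ne y. \tag{4}$$

We omit the diagonal so that independent self-noise at the stations has no effect.

**Theorem 1.** *For $j=1,2$, let $(c_j,a_j)$ be a medium, $\mu_j$ a noise measure with a diffuse component, and $g_j$ a gain. Suppose that the two systems give the same data (4) at one frequency $\omega>0$.*

*(i) If the first medium is heterogeneous, then $c_1=c_2$ and $a_1=a_2$ almost everywhere. Moreover, for some constant $\gamma_0\ne0$,*

$$g_1=\gamma_0g_2,\qquad \mu_2=|\gamma_0|^2\mu_1.$$

*In particular, the two media have the same Green's function at every frequency.*

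*(ii) If the first medium is homogeneous, so is the second. Moreover, $g_1(x)=\gamma_0e^{ib\cdot x}g_2(x)$ for some $\gamma_0\neq0$ and $b\in\mathbb R^{d-1}$, and $\mu_2$ is the translate of $|\gamma_0|^2\mu_1$ by $b$.*

The proof is in Appendix A. The constant $\gamma_0$ is unavoidable, since a common amplification cannot be distinguished from louder noise. No frequency is excluded.

### 2.2. Insight into self-calibration

Dividing a cross-spectrum by the two root-mean-square amplitudes only changes the gains. Theorem 1 therefore applies equally to the complex coherence. In this model, normalization loses no information about attenuation.

The proof has two ideas. First, we continue the station position along a line into a complex half-plane. In one quadrant, the incident noise dominates the scattered wave exponentially, so the field is almost shift invariant there. In the whole half-plane, the two waves cannot cancel, which keeps the logarithmic derivative of $g_1/g_2$ bounded. These facts force that derivative to be constant. The only remaining freedom is a linear phase $e^{ib\cdot x}$.

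Second, the spatial spectrum of every nonzero scattered wave has a branch singularity on $|\xi|=k$. A linear phase, or a wrong value of $c_0$, would move this singularity. The scatterer thus removes the ambiguity that remains in a homogeneous medium.

## 3. One-bit seismic interferometry

We now consider finitely many stations and segments. Let $\Theta\subset\mathbb R^p$ be a closed ball, and let $B$ be a ball whose closure lies in the open half-space. An *analytic model* assigns a medium and a noise measure to each $\vartheta\in\Theta$, subject to three conditions:

1. The medium is heterogeneous, with its heterogeneity in $B$. The noise is a probability measure with a diffuse component.
2. Distinct parameters give distinct pairs of medium and noise.
3. On a neighborhood of $\Theta$, the following depend real-analytically on $\vartheta$: the speed $c_0$; the functions $c^{-2}-c_0^{-2}$ and $a$, in $L^\infty(B)$; and the distribution of $\xi/k$ under $\mu$, in total variation norm.

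In each segment, station $A$ computes one frequency sample

$$z_A=g_A\,\hat u(x_A,\omega)+n_A .$$

We assume that the samples are jointly circular Gaussian with mean zero, and independent and identically distributed across segments. The field $\hat u$ has covariance (3). The self-noises $n_A$ are independent of the field and of each other. Neither their variances nor the gains $g_A\neq0$ are known.

Arrange the stations in $N=2p+1$ groups of four. In each group, stations 1 and 3 always send $\operatorname{sgn}\operatorname{Re}z_A$. Stations 2 and 4 send $\operatorname{sgn}\operatorname{Re}z_A$ in odd segments and $\operatorname{sgn}\operatorname{Im}z_A$ in even segments.

For $A\in\{1,3\}$ and $A'\in\{2,4\}$, let $m^{\rm odd}_{AA'}$ and $m^{\rm even}_{AA'}$ be the average products of their bits over the two kinds of segment. The arcsine law [11] leads to the coherence estimate

$$\tilde\rho_{AA'}=\sin\!\big(\tfrac\pi2m^{\rm odd}_{AA'}\big)-i\sin\!\big(\tfrac\pi2m^{\rm even}_{AA'}\big). \tag{5}$$

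The gains cancel in the closure ratios familiar from radio astronomy [12]. For a group at $X=(x_1,x_2,x_3,x_4)$, define

$$R_\vartheta(X)=\frac{C_\vartheta(x_1,x_2)\,C_\vartheta(x_3,x_4)}{C_\vartheta(x_1,x_4)\,C_\vartheta(x_3,x_2)},\qquad \tilde R(X)=\frac{\tilde\rho_{12}\,\tilde\rho_{34}}{\tilde\rho_{14}\,\tilde\rho_{32}}. \tag{6}$$

Let $\tilde\vartheta\in\Theta$ minimize $\max_{n\le N}|R_\vartheta(X_n)-\tilde R(X_n)|$. If an empirical denominator vanishes, choose $\tilde\vartheta$ arbitrarily.

Finally, fix any compact band $\Omega_+\subset(0,\infty)$, which need not contain $\omega$. For distinct stations, the bandlimited Green's function is

$$G^\vartheta_{AA'}(t)=\frac1\pi\operatorname{Re}\int_{\Omega_+}G_\vartheta(x_A,x_{A'},\omega')\,e^{-i\omega't}\,d\omega',$$

where $G_\vartheta$ is the outgoing frequency-domain Green's function of (1).

**Theorem 2.** *Fix an analytic model and the sampling assumptions above. Every point of $\Sigma$ has a neighborhood $W$ such that the following holds for almost every placement of $8p+4$ stations in $W$. There are $K<\infty$ and $\alpha\in(0,1]$ such that, for every $\vartheta\in\Theta$, every even $L\ge2$ and every $\delta\in(0,1/2)$,*

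$$|\tilde\vartheta-\vartheta|+\max_{A\ne A'}\ \sup_t\big|G^{\tilde\vartheta}_{AA'}(t)-G^{\vartheta}_{AA'}(t)\big|\le K\left(\frac{\log(1/\delta)}{L}\right)^{\alpha/2} \tag{7}$$

*with probability at least $1-\delta$. The constant $K$ depends on the model, the positions, the band, and the ratios $\mathbb E|n_A|^2/|g_A|^2$. For almost every $\vartheta$, the bound holds with $\alpha=1$ and a constant that also depends on $\vartheta$.*

The proof is in Appendix B. In the notation of [3], this scheme takes $M=1$, never changes the frequency, and keeps one bit of the sample. The error is measured against the true Green's function.

## 4. Examples

### 4.1. A homogeneous half-space

The exception in Theorem 1 does occur. In a homogeneous medium, $C(x,y)=\int e^{i\xi\cdot(x-y)}d\mu(\xi)$. Suppose that $\mu$ is supported in $|\xi|\le k/2$. For $|b|\le k/2$, translating $\mu$ by $b$ and multiplying the gains by $e^{-ib\cdot x}$ leaves the data unchanged. A clock error that grows linearly across the array thus imitates a change in the direction of the noise. The data do not determine $c_0$ either. By Theorem 1(i), any buried heterogeneity removes both ambiguities.

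### 4.2. A single plane wave

Some assumption on the richness of the noise is necessary. If $\mu$ is a unit point mass at $\xi$, then $D(x,y)=f(x)\overline{f(y)}$ with $f=g\,\psi(\cdot,\xi)$. On a patch where the fields do not vanish, a second medium explains the same data with the gain $f/\psi_2(\cdot,\xi)$.

### 4.3. A block model with attenuation

Take $J\ge1$ disjoint buried cells of positive volume, each with an unknown speed and an unknown positive attenuation, and let $c_0$ be unknown. Let the distribution of $\xi/k$ be a mixture, with unknown positive weights, of $I$ fixed linearly independent probability measures. Assume that at least one of them has a diffuse component. Any closed ball of admissible parameters gives an analytic model with $p=2J+I$. Theorem 2 applies with $16J+8I+4$ stations, without any weak-scattering approximation.

## 5. Conclusion

For scalar waves in a half-space with a buried heterogeneity, and noise with a diffuse component, one frequency on a small uncalibrated array determines the wave speed, the attenuation and the broadband Green's function. For finite-dimensional analytic models with Gaussian noise, finitely many stations sending one bit per segment suffice.

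Theorem 1 uses analytic continuation and gives no stability estimate. The constants in Theorem 2 are not explicit and may be very large for a small array. We have not treated elastic waves, layered backgrounds, or unknown station positions.

## Appendix A. Proof of Theorem 1

### A1. Outgoing waves and their surface spectra

Choose a ball $B$, with closure in the open half-space, that contains the heterogeneities of both media. In A1 and A2 we omit the index of the medium when only one is involved. Let $\Phi$ be the outgoing fundamental solution for the wavenumber $k$, and let $\tilde y$ be the mirror image of $y$ in $\Sigma$. For $f\in L^2(B)$, put

$$\mathcal G_0f(x)=\int_B[\Phi(x-y)+\Phi(x-\tilde y)]f(y)\,dy,\qquad P_f(\xi)=\int_Be^{-i\xi\cdot y'}\cos(\kappa y_d)f(y)\,dy .$$

The function $P_f$ is entire. On $|\xi|\le k$, it is a constant multiple of the far-field pattern of $\mathcal G_0f$.

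Even reflection turns (1) into a whole-space scattering problem with $\operatorname{Im}q\ge0$. We use the following standard facts [13,14].

* **(S1)** The equation $s=\mathcal G_0((q-k^2)\psi)$ has a unique solution. The field $\psi$ is bounded on $B\times\{|\xi|\le k\}$, analytic in $\xi$, and analytic in $x$ on $\Sigma$.
* **(S2)** By Rellich's lemma and analyticity, an outgoing wave with sources in $B$ and zero far field vanishes outside $B$.
* **(S3)** The outgoing solution $\mathcal Gf$ of $(\Delta+q)w=-f$ has far field proportional to $\int\psi(y,-\xi)f(y)\,dy$. The operator $\mathcal G$ is bounded from $L^2(B)$ to $H^2_{\rm loc}$.

We repeatedly use that an analytic function of $\xi$ which vanishes $\mu$-almost everywhere vanishes identically. This holds because $\mu$ has a diffuse component.

In particular, $C(x,x)>0$ for all $x\in\Sigma$. Otherwise $\psi(x,\cdot)\equiv0$. By reciprocity, the field of a point source at $x$ would then have zero far field. It would vanish near $x$ by Rellich's lemma, contradicting its singularity.

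**Lemma 1.** *Let $\sigma$ be the restriction of $\mathcal G_0f$ to $\Sigma$. Its Fourier transform $\hat\sigma$ is real-analytic on $|\xi|>k$. If this function continues analytically across some point of $|\xi|=k$, then $\mathcal G_0f=0$ outside $B$, and so $\sigma=0$. This applies in particular if $\hat\sigma$ vanishes for all large $|\xi|$.*

*Proof.* For $|\xi|>k$, take $\kappa=i(|\xi|^2-k^2)^{1/2}$. The plane-wave expansion of $\Phi$ gives

$$\hat\sigma(\xi)=\frac i\kappa\int_Be^{-i\xi\cdot y'+i\kappa|y_d|}f(y)\,dy=\frac{iP_f(\xi)}\kappa-\int_Be^{-i\xi\cdot y'}\frac{\sin(\kappa|y_d|)}{\kappa}f(y)\,dy .$$

The last integral is entire in $\xi$. If $\hat\sigma$ continues across $\xi_0$, then $P_f^2=(k^2-|\xi|^2)h^2$ near $\xi_0$ for some analytic $h$.

Suppose that $P_f\not\equiv0$. Choose a radial segment crossing $|\xi|=k$ near $\xi_0$ on which $P_f$ is not identically zero. At the crossing, the left side vanishes to even order and the right side to odd order. This is impossible. Hence $P_f\equiv0$, and (S2) applies.

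For the last assertion, every component of $\{|\xi|>k\}$ is unbounded, so $\hat\sigma$ vanishes on all of that set. ∎

The next lemma is a standard Runge approximation argument. It uses the following published result. Two complex-valued bounded potentials on a ball are equal if the equations $(\Delta+q_j)u=0$ have the same set of Cauchy data. See [15,14] for $d=3$ and [16,17] for $d=2$.

**Lemma 2.** *If two media have the same $k$, and $s_1(x,\xi)=s_2(x,\xi)$ for all $x\in\Sigma$ and $|\xi|\le k$, then $q_1=q_2$.*

*Proof.* By Lemma 1, the wave $\psi_1-\psi_2=\mathcal G_2((q_1-q_2)\psi_1)$ vanishes outside $B$.

Suppose that $f\in L^2(B)$ satisfies $\int f\psi_1(\cdot,\xi)=0$ for all $\xi$. By (S2) and (S3), $\mathcal G_1f\in H^2_0(B)$. Green's formula then gives $\int fu_1=0$ for every $H^1(B)$ solution of $(\Delta+q_1)u_1=0$. Hence every such $u_1$ is an $L^2(B)$ limit of linear combinations of the fields $\psi_1(\cdot,\xi)$.

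Passing to the limit, $w=\mathcal G_2((q_1-q_2)u_1)$ vanishes outside $B$. Thus $u_1-w$ solves the second equation in $B$ and has the same Cauchy data as $u_1$. By symmetry the two sets of Cauchy data agree, so $q_1=q_2$. ∎

### A2. Continuation along a line

Regard the field at a station as a vector

$$\Psi(x)=\psi(x,\cdot)=e_x+s(x,\cdot)\in L^2(\mu),\qquad e_x(\xi)=e^{i\xi\cdot x}.$$

With the inner product linear in its first argument, $C(x,y)=\langle\Psi(x),\Psi(y)\rangle$.

Fix $x_0\in\Sigma$ and a horizontal unit vector $e$. Write $\lambda=\xi\cdot e$ and

$$v(z)=\Psi(x_0+ze),\qquad m(\tau)=\frac{\int\lambda e^{-2\tau\lambda}d\mu}{\int e^{-2\tau\lambda}d\mu}.$$

**Lemma 3.** *There are $T,K,\eta>0$ such that $v$ extends holomorphically to $\operatorname{Re}z\ge T$ and has no zero there. On this half-plane,*

$$\ell(z):=\frac{\langle v'(z),v(z)\rangle}{\|v(z)\|^2}$$

*satisfies $|\ell(z)|\le K$. Moreover,*

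$$|\ell(z)-i\,m(\tau)|\le K|z|^{-1/2}e^{-\eta\tau}\qquad\text{when }\tau=\operatorname{Im}z\ge0. \tag{A.1}$$

*Proof.* Write $v=E+S$, where $E(z)=e_{x_0}e^{iz\lambda}$ is entire and $\|E'\|\le k\|E\|$. We enlarge $T$ as needed.

*Step 1: the scattered wave.* For $y\in B$, the distance from $y$ to $x_0+ze$ is

$$r=\big(z^2-2z\,e\cdot(y-x_0)+|y-x_0|^2\big)^{1/2}.$$

For large $|z|$, the difference $r-z$ is a convergent power series in $1/z$, uniformly in $y$. We have $\Phi=e^{ikr}/(4\pi r)$ for $d=3$, and $\Phi=\frac i4H_0^{(1)}(kr)$ for $d=2$. Using (S1), and Hankel's expansion when $d=2$, we see that $S$ is holomorphic on $\operatorname{Re}z\ge T-1$ and

$$S(z)\sim e^{ikz}z^{-(d-1)/2}\sum_{j\ge0}A_jz^{-j}\qquad(|z|\to\infty), \tag{A.2}$$

uniformly in this half-plane and in $\xi$. Each coefficient $A_j(\xi)$ is analytic in $\xi$.

If all the $A_j$ vanish, then $S\equiv0$. For $d=3$, this holds because the series converges. For $d=2$, we argue as in the holographic approach of [8]. In polar coordinates about $x_0$, with $\varphi=0$ in the direction $e$, the evenly extended scattered wave has an expansion $e^{ikr}r^{-1/2}\sum_j a_j(\varphi)r^{-j}$. The Helmholtz equation gives

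$$2ikj\,a_j=\big((j-\tfrac12)^2+\partial_\varphi^2\big)a_{j-1}.$$

If $a_j(0)=0$ for all $j$, then all even derivatives of $a_0$ vanish at $0$, by induction. The far field $a_0$ is even and analytic, so it is zero, and (S2) gives $S\equiv0$.

When $S\equiv0$, the lemma is immediate. Otherwise, let $A$ be the first nonzero coefficient in (A.2). Then

$$S(z)=e^{ikz}z^{-\nu}\big(A+O(1/|z|)\big)\quad\text{for some }\nu\ge\tfrac12. \tag{A.3}$$

Cauchy's estimate, applied to the bounded factor in parentheses, gives $\|S'\|\le K\|S\|$ on $\operatorname{Re}z\ge T$.

*Step 2: the two waves cannot cancel.* Write $\mu=\mu_{\rm ac}+\mu_{\rm sing}$. We claim that

$$\Big|\int E(z)\overline A\,d\mu_{\rm ac}\Big|=o\big(\|E(z)\|_{L^2(\mu_{\rm ac})}\big)\qquad(|z|\to\infty). \tag{A.4}$$

It suffices to consider sequences along which $\tau=\operatorname{Im}z$ converges in $[-\infty,\infty]$. If the limit is finite, (A.4) is the Riemann–Lebesgue lemma.

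If $\tau\to+\infty$, let $\lambda_*$ be the essential infimum of $\lambda$ under $\mu_{\rm ac}$. For any $\varepsilon>0$, the fraction of the norm of $E(z)$ carried by $\{\lambda>\lambda_*+\varepsilon\}$ tends to zero. By Cauchy–Schwarz, the upper limit of the ratio of the integral to the norm in (A.4) is therefore at most

$$\|A\,\mathbf 1_{\{\lambda\le\lambda_*+\varepsilon\}}\|_{L^2(\mu_{\rm ac})}.$$

This tends to zero with $\varepsilon$, because $\mu_{\rm ac}$ gives no mass to a hyperplane. The case $\tau\to-\infty$ is the same, using the essential supremum.

Since $A$ is analytic and nonzero, $\|A\|_{L^2(\mu_{\rm ac})}>0$. Equations (A.3) and (A.4) now give

$$\limsup_{|z|\to\infty}\frac{|\langle E,S\rangle|}{\|E\|\,\|S\|}\le\frac{\|A\|_{L^2(\mu_{\rm sing})}}{\|A\|_{L^2(\mu)}}<1 .$$

Consequently, for large $T$,

$$\|E\|+\|S\|\le K\|v\|\qquad\text{on }\operatorname{Re}z\ge T. \tag{A.5}$$

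Thus $v\ne0$ and $\|v'\|\le K\|v\|$ there, which bounds $\ell$.

*Step 3: the upper quadrant.* For some $\eta>0$, the measure $\mu$ has positive mass on $\{\lambda\le k-\eta\}$. Hence $\|E(z)\|\ge K^{-1}e^{-(k-\eta)\tau}$ for $\tau\ge0$. By (A.3),

$$\|S\|+\|S'\|\le K|z|^{-1/2}e^{-\eta\tau}\|E\|.$$

Since $\langle E',E\rangle/\|E\|^2=i\,m(\tau)$, this estimate and (A.5) prove (A.1). ∎

### A3. The ratio of the gains is a linear phase

Put $\gamma=g_1/g_2$. Equality of the data means that

$$\gamma(x)\overline{\gamma(y)}\,C_1(x,y)=C_2(x,y),\qquad x\ne y\text{ in }W. \tag{A.6}$$

Fix $x_0\in W$. Since $C_1(x_0,x_0)>0$, there is $y\in W\setminus\{x_0\}$ with $C_1(x_0,y)\ne0$. Solving (A.6) for $\gamma(x)$ shows that $\gamma$ is continuous on a neighborhood $W_0$ of $x_0$. Thus (A.6) holds on all of $W_0\times W_0$.

The vectors $\Psi_j(x)$, $x\in W_0$, span a dense subspace of $L^2(\mu_j)$. To see this, let $\phi$ be orthogonal to all of them. By analyticity,

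$$\langle e_x,\phi\rangle+\langle s_j(x,\cdot),\phi\rangle=0\qquad\text{for all }x\in\Sigma.$$

The first term has its spectrum in $|\xi|\le k_j$, and the second is the surface trace of an outgoing wave. By Lemma 1, the second term vanishes. So does the first, and therefore $\phi=0$.

It follows from (A.6) that there is a unitary map $U:L^2(\mu_1)\to L^2(\mu_2)$ with

$$\Psi_2(x)=\gamma(x)\,U\Psi_1(x),\qquad x\in W_0. \tag{A.7}$$

Fix a direction $e$ and apply Lemma 3 to both systems, with common constants. The vectors $v_2(z)$ and $Uv_1(z)$ are linearly dependent for small real $z$. Linear dependence is the vanishing of all $2\times2$ minors in an orthonormal basis. It therefore persists along the real line and then throughout $\operatorname{Re}z\ge T$.

Neither vector vanishes on this half-plane. Hence $v_2=\gamma_e\,Uv_1$ there, for a holomorphic function $\gamma_e$ without zeros. Differentiating and taking the inner product with $v_2$ gives

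$$\beta:=\gamma_e'/\gamma_e=\ell_2-\ell_1 . \tag{A.8}$$

Comparing holomorphic vector families through the logarithms of their norms goes back to Calabi [18]. Here it shows that $\beta$ is a *bounded* holomorphic function on the half-plane.

Fix a real $h>0$. The points $z$ and $z+h$ have the same imaginary part, so the terms $m_j(\tau)$ in (A.1) cancel in the difference. Thus

$$|\beta(z+h)-\beta(z)|\le Ke^{-\eta\operatorname{Im}z}\qquad(\operatorname{Im}z\ge0). \tag{A.9}$$

A bounded holomorphic function $F\not\equiv0$ on $\operatorname{Re}z\ge T$ satisfies [19]

$$\int_{-\infty}^\infty\frac{\log|F(T+i\tau)|}{1+\tau^2}\,d\tau>-\infty .$$

By (A.9), this integral is $-\infty$ for $F(z)=\beta(z+h)-\beta(z)$. Hence $F\equiv0$. As $h$ is arbitrary, $\beta$ is constant.

Letting $z\to+\infty$ along the real axis in (A.1) identifies the constant as $ib\cdot e$, where

$$b=\frac{\int\xi\,d\mu_2}{\int d\mu_2}-\frac{\int\xi\,d\mu_1}{\int d\mu_1}.$$

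So $v_2(z)$ is a constant multiple of $e^{izb\cdot e}Uv_1(z)$ for large real $z$, and by analyticity for all real $z$. Setting $z=0$ shows that the multiple is $\gamma(x_0)$, whatever the direction $e$. With $\gamma_0=\gamma(x_0)e^{-ib\cdot x_0}$, we conclude that

$$\Psi_2(x)=\gamma_0e^{ib\cdot x}\,U\Psi_1(x)\qquad\text{for all }x\in\Sigma. \tag{A.10}$$

Comparison with (A.7) gives $\gamma(x)=\gamma_0e^{ib\cdot x}$ on $W_0$. For any other $x\in W$, density provides $y\in W_0$ with $C_1(x,y)\neq0$. Then (A.6) and (A.10) give the same formula at $x$.

### A4. Scattering removes the linear phase

Let $\phi\in L^2(\mu_1)$, and define functions on $\Sigma$ by

$$w_1=\langle e_x,\phi\rangle,\quad \sigma_1=\langle s_1(x,\cdot),\phi\rangle,\qquad w_2=\langle e_x,U\phi\rangle,\quad \sigma_2=\langle s_2(x,\cdot),U\phi\rangle .$$

Each $\sigma_j$ is the trace of an outgoing wave with wavenumber $k_j$, and each $w_j$ has its spectrum in $|\xi|\le k_j$. By (A.10),

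$$\gamma_0e^{ib\cdot x}(w_1+\sigma_1)=w_2+\sigma_2. \tag{A.11}$$

Let $\mathbb D_1=\{|\xi-b|\le k_1\}$ and $\mathbb D_2=\{|\xi|\le k_2\}$. Taking Fourier transforms gives

$$\gamma_0\,\hat\sigma_1(\xi-b)=\hat\sigma_2(\xi)\qquad\text{outside }\mathbb D_1\cup\mathbb D_2. \tag{A.12}$$

*Case 1: $\mathbb D_1\ne\mathbb D_2$.* One of these sets has a boundary point outside the other. Near that point, (A.12) continues the corresponding $\hat\sigma_j$ analytically across its boundary, so $\sigma_j=0$ by Lemma 1. The other transform then vanishes for large $|\xi|$, so the other trace is also zero.

Since $\phi$ is arbitrary and $U$ is onto, $s_1$ and $s_2$ vanish on $\Sigma$ for all $\xi$. Apply Lemma 2 to each medium and its own homogeneous background. This shows that both media are homogeneous.

*Case 2: $\mathbb D_1=\mathbb D_2$.* Then $b=0$ and $k_1=k_2$. Now $\gamma_0\sigma_1-\sigma_2$ is the trace of a single outgoing wave, and it vanishes by (A.12) and Lemma 1. By (A.11), also $\gamma_0w_1=w_2$. As $\phi$ is arbitrary,

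$$\gamma_0Ue_x=e_x,\qquad\gamma_0Us_1(x,\cdot)=s_2(x,\cdot)\qquad(x\in\Sigma).$$

Take the inner product of each identity with $\gamma_0Ue_y=e_y$, for all $y\in\Sigma$. A finite measure is determined by its Fourier transform, so

$$\mu_2=|\gamma_0|^2\mu_1,\qquad s_2(x,\cdot)\,\mu_2=|\gamma_0|^2s_1(x,\cdot)\,\mu_1 .$$

Thus $s_1(x,\xi)=s_2(x,\xi)$ for $\mu_1$-almost every $\xi$, and hence for all $\xi$. Lemma 2 gives $q_1=q_2$. Taking real and imaginary parts gives $c_1=c_2$ and $a_1=a_2$.

If the first medium is heterogeneous, Case 1 is impossible, which proves (i). If it is homogeneous, the second medium is homogeneous in either case. Then (A.10) gives $C_2(x,y)=|\gamma_0|^2e^{ib\cdot(x-y)}C_1(x,y)$, which proves (ii). ∎

## Appendix B. Proof of Theorem 2

### B1. Finitely many closure ratios determine the model

The integral equation in (S1) depends analytically on $\vartheta$. It is invertible on $\Theta$, and hence on a neighborhood of $\Theta$. So $C_\vartheta(x,y)$ is jointly real-analytic in $(\vartheta,x,y)$.

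Fix $x_*\in\Sigma$. Since $C_\vartheta(x_*,x_*)>0$ and $\Theta$ is compact, there is a ball $W$ about $x_*$ such that $|C_\vartheta|$ is bounded below on $W\times W$, uniformly for $\vartheta$ near $\Theta$. The ratios $R_\vartheta(X)$ are therefore analytic for $X\in W^4$.

Suppose that $\vartheta,\vartheta'\in\Theta$ and $R_\vartheta\equiv R_{\vartheta'}$. Put $Q=C_{\vartheta'}/C_\vartheta$. Taking $x_3=x_4=x_*$ in (6) gives

$$Q(x,y)=\gamma(x)\overline{\gamma(y)},\qquad\gamma(x)=Q(x,x_*)/Q(x_*,x_*)^{1/2}.$$

By Theorem 1(i), the media agree and the noise measures are proportional. Both are probability measures, so $\vartheta=\vartheta'$.

We pass to finitely many groups by Sontag's dimension count [20]. Let $n_0=4(d-1)$ be the dimension of $W^4$. Suppose that $\vartheta\ne\vartheta'$ but $R_\vartheta(X_n)=R_{\vartheta'}(X_n)$ for all $n\le N$. The nonzero analytic function $R_\vartheta-R_{\vartheta'}$ vanishes to finite order at each $X_n$. So, for each $n$, the real or imaginary part of one of its $X$-derivatives vanishes at $X_n$ and has nonzero $X$-gradient there.

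There are countably many choices of these derivatives. For each choice, the resulting conditions on $(\vartheta,\vartheta',X_1,\dots,X_N)$ define a manifold of dimension $2p+Nn_0-N<Nn_0$. Its projection to $(W^4)^N$ has measure zero. Hence, for almost every placement, the stations are distinct and

$$\mathcal R(\vartheta)=\big(R_\vartheta(X_n)\big)_{n\le N}$$

is injective on $\Theta$.

The Łojasiewicz inequality [21] states that if $f,h$ are continuous subanalytic functions on a compact subanalytic set, and $h$ vanishes wherever $f$ does, then $|h|\le K|f|^\alpha$ for some $K,\alpha>0$. We may take $\alpha\le1$. On $\Theta\times\Theta$ it gives

$$|\vartheta'-\vartheta|\le K\,\|\mathcal R(\vartheta')-\mathcal R(\vartheta)\|_\infty^\alpha . \tag{B.1}$$

The derivative of $\mathcal R$ has rank $p$ somewhere in the interior of $\Theta$, since otherwise the constant rank theorem would contradict injectivity. By analyticity, it has rank $p$ almost everywhere. At any such $\vartheta$, inequality (B.1) holds with $\alpha=1$ for $\vartheta'$ near $\vartheta$. By compactness and injectivity, it then holds for all $\vartheta'\in\Theta$, with $K$ depending on $\vartheta$.

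### B2. The statistical error

For distinct stations, the coherence of the samples is

$$\rho_{AA'}=\frac{g_A\overline{g_{A'}}\,C_\vartheta(x_A,x_{A'})}{(\mathbb E|z_A|^2\;\mathbb E|z_{A'}|^2)^{1/2}} .$$

Its modulus is bounded below uniformly in $\vartheta$, and $\rho_{12}\rho_{34}/(\rho_{14}\rho_{32})=R_\vartheta(X)$ in each group. For circular Gaussian samples, the arcsine law gives

$$\mathbb E\,m^{\rm odd}_{AA'}=\tfrac2\pi\arcsin\operatorname{Re}\rho_{AA'},\qquad\mathbb E\,m^{\rm even}_{AA'}=-\tfrac2\pi\arcsin\operatorname{Im}\rho_{AA'}.$$

There are $8N$ averages, each of $L/2$ independent signs. By Hoeffding's inequality, with probability at least $1-\delta$, all of them are within

$$\varepsilon=2\sqrt{\log(16N/\delta)/L}$$

of their means. On this event, (5) gives $|\tilde\rho_{AA'}-\rho_{AA'}|\le\pi\varepsilon$.

If $\varepsilon$ is below a fixed threshold, the denominators in (6) stay away from zero, so $\max_n|\tilde R(X_n)-R_\vartheta(X_n)|\le K\varepsilon$. The definition of $\tilde\vartheta$ then gives $\|\mathcal R(\tilde\vartheta)-\mathcal R(\vartheta)\|_\infty\le2K\varepsilon$, and (B.1) bounds $|\tilde\vartheta-\vartheta|$ as in (7). If $\varepsilon$ is above the threshold, the same bound holds with a larger $K$, because $\Theta$ is bounded.

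Finally, the scattering problem is uniquely solvable at every $(\vartheta,\omega')\in\Theta\times\Omega_+$. So $G_\vartheta(x_A,x_{A'},\omega')$ is smooth in $\vartheta$, with derivatives bounded uniformly on the band. Integrating over $\Omega_+$ bounds the Green's function error by $K|\tilde\vartheta-\vartheta|$, uniformly in $t$. This proves (7). ∎
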